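\documentclass[a4paper,10pt,twocolumn]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\q}[1]{\vert #1 \rangle}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bid}{\mathbf{I}}
\newcommand{\VB}{V_{\mathrm{Bures}}}

\title{\LARGE \bf A Pythagorean proof of the contraction formula for finite-dimensional Lindblad equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Along a full-rank solution of a finite-dimensional Lindblad equation, each of Petz's monotone metrics contracts at a rate given by squared commutators with the decoherence operators. We give a short, self-contained proof of this theorem of Rouchon and Sarlette. Expanding a square gives the exact loss of squared length under a Kraus map, and the theorem is the leading term of that identity for a short time step. The Sylvester equation defining the metric is never differentiated, and no terms of the generator have to be cancelled or regrouped. We also recover the application to the truncated harmonic oscillator: given a photon loss channel and a full-rank equilibrium, the Bures Lyapunov function is strict and all states converge exponentially to that equilibrium.
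\end{abstract}

\section{Introduction}\label{sec:1}

Convergence of a Markovian open quantum system can be studied through algebraic conditions on its generator \cite{Frigerio,SW}, or through metrics that contract under every Kraus map. Petz classified the Riemannian metrics with this property \cite{Petz}. Rouchon and Sarlette \cite[Theorem IV.1]{RS} computed their exact rate of contraction under a Lindblad equation, and deduced quadratic Lyapunov functions for systems with a full-rank equilibrium. For the Bures metric, the formula had been found by Lu, Wang and Sun \cite{LWS}. A later treatment of the whole family is given in \cite[Theorem 4]{SASD}. The proofs in \cite{LWS,RS} differentiate a Sylvester equation, eliminate the derivative of its solution, and insert the generator. The resulting traces are then cancelled and regrouped until squared commutators appear, a calculation which both papers only outline.

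\emph{We prove the theorem of \cite{RS} under its original hypotheses, finite dimension and a full-rank state, without this calculation.} The squares are already present in discrete time, with one term for each Kraus operator. For a step of duration $h$, the Hamiltonian and all the anticommutator terms belong to a single Kraus operator $\bid+O(h)$. Its contribution is the square of a quantity of order $h$, so it does not affect the derivative. The other Kraus operators give the commutators directly.

The ingredients have known sources. Lesniewski and Ruskai \cite[Theorem 2.15]{LR} prove discrete-time contraction by expanding a square and then applying the operator Schwarz inequality. The exact identity that we use is, in substance, the projection property of generalized conditional expectations \cite[Chapter 6]{Hayashi}, \cite[Section 2]{Tsang}, written with Kraus operators. Approximating a Lindblad flow by a short Kraus step is standard \cite{HR}. Our contribution is to obtain the continuous-time formula, for the whole family of metrics, from these last two ideas. Both are proved below, and no result of the cited works is assumed.

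Section \ref{sec:2} fixes the models. Section \ref{sec:3} defines the metrics and proves the discrete-time identity. Section \ref{sec:4} derives the main theorem and the Lyapunov function. Section \ref{sec:5} treats photon loss.

\section{Kraus and Lindblad dynamics}\label{sec:2}

All operators act on a finite-dimensional Hilbert space. A state is an operator $\rho\geq0$ of trace one, and we write $\rho>0$ when it has full rank. A \emph{Kraus map} is given by
\begin{equation}\label{eq:kraus}
\Phi(X)=\sum_k M_kXM_k^\dagger,\quad \sum_k M_k^\dagger M_k=\bid .
\end{equation}
A \emph{Lindblad equation} \cite{Lindblad} is $\frac{d}{dt}\rho=\mathcal L(\rho)$ with
\begin{equation}\label{eq:lind}
\mathcal L(X)=KX+XK^\dagger+\sum_{k=1}^r L_kXL_k^\dagger .
\end{equation}
Here $K=-iH-S/2$, the Hamiltonian $H$ is Hermitian, the $L_k$ are arbitrary, and $S=\sum_kL_k^\dagger L_k$.

A solution with $\rho(0)>0$ keeps full rank for $t\geq0$. Indeed, as long as $\rho(t)\geq0$, the derivative of $e^{-tK}\rho(t)e^{-tK^\dagger}$ is positive semidefinite by \eqref{eq:lind}. Thus $\rho(t)\geq e^{tK}\rho(0)e^{tK^\dagger}>0$, which excludes a first time at which $\rho(t)$ is singular.

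To connect the two models, take $h>0$ small and set
\begin{equation}\label{eq:step}
M_0=e^{-ihH}\sqrt{\bid-hS},\quad M_k=\sqrt h\,L_k
\end{equation}
for $1\leq k\leq r$. Since $M_0^\dagger M_0=\bid-hS$, these operators define a Kraus map $\Phi_h$. Since $M_0=\bid+hK+O(h^2)$, we have
\begin{equation}\label{eq:euler}
\Phi_h(X)=X+h\mathcal L(X)+O(h^2).
\end{equation}

\section{Exact contraction under Kraus maps}\label{sec:3}

For $\rho>0$, let $|X|_\rho^2=\trace(X\rho X^\dagger)$. This is the squared Hilbert--Schmidt norm of $X\sqrt\rho$, so it vanishes only for $X=0$.

Given a Hermitian operator $\delta$ and $s\in[0,1]$, consider the Sylvester equation
\begin{equation}\label{eq:syl}
s\,\omega\rho+\rho\,\omega=\delta .
\end{equation}
In an eigenbasis of $\rho$, with eigenvalues $p_i>0$, it reads $(p_i+sp_j)\,\omega_{ij}=\delta_{ij}$. It is therefore an invertible linear system, and by Cramer's rule its solution $\omega$ depends smoothly on $(\rho,\delta)$. Multiplying \eqref{eq:syl} by $\omega^\dagger$ and taking the trace gives
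\begin{equation}\label{eq:F}
F_s(\rho,\delta):=\trace(\omega^\dagger\delta)=s|\omega|_\rho^2+|\omega^\dagger|_\rho^2 .
\end{equation}
This number is real, so it also equals $\trace(\delta\omega)$.\vspace{2mm}

\noindent\textbf{Definition III.1:} \emph{The Petz metric associated with a nonzero finite positive measure $m$ on $[0,1]$ is}
\begin{equation}\label{eq:metric}
\Vert\delta\Vert_{\rho,m}^2=\int_{[0,1]}F_s(\rho,\delta)\,dm(s).
\end{equation}

This is the family considered in \cite[Proposition III.3]{RS}, where our $\delta$ and $\omega$ are called $\delta\rho$ and $\delta\omega_s$. A unit mass at $s=1$ gives the Bures metric.\vspace{2mm}

\noindent\textbf{Lemma III.2:} \emph{Let $\Phi$ be a Kraus map, $\delta$ a Hermitian operator and $s\in[0,1]$. Suppose that $\rho>0$ and $\Phi(\rho)>0$. Let $\omega$ and $\eta$ solve \eqref{eq:syl} for the pairs $(\rho,\delta)$ and $(\Phi(\rho),\Phi(\delta))$ respectively, and let $F$ and $F'$ be the values of $F_s$ at these pairs. Then}
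\begin{multline}\label{eq:pyth}
F-F'=s\sum_k|\eta M_k-M_k\omega|_\rho^2\\
+\sum_k|\eta^\dagger M_k-M_k\omega^\dagger|_\rho^2 .
\end{multline}

\underline{Proof:} For any $X,Y$, expanding the square and using \eqref{eq:kraus} gives
\begin{multline}\label{eq:square}
\sum_k|YM_k-M_kX|_\rho^2=|X|_\rho^2+|Y|_{\Phi(\rho)}^2\\
-2\re\trace\big(Y^\dagger\Phi(X\rho)\big).
\end{multline}
For $(X,Y)=(\omega,\eta)$, the last trace is $\trace(\eta^\dagger\Phi(\omega\rho))$. For $(X,Y)=(\omega^\dagger,\eta^\dagger)$, it is the complex conjugate of $\trace(\eta^\dagger\Phi(\rho\omega))$. By \eqref{eq:F}, the right side of \eqref{eq:pyth} is therefore
$$F+F'-2\re\trace\big(\eta^\dagger\Phi(s\,\omega\rho+\rho\,\omega)\big).$$
By \eqref{eq:syl}, this trace is $\trace(\eta^\dagger\Phi(\delta))=F'$.\hfill$\square$\vspace{2mm}

This is Pythagoras' theorem: two vectors with squared lengths $F$ and $F'$, and with scalar product $F'$, lie at squared distance $F-F'$.

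\section{Contraction and Lyapunov functions for Lindblad equations}\label{sec:4}

The three statements of this section are those of \cite{RS} with the same numbers.\vspace{2mm}

\noindent\textbf{Theorem IV.1:} \emph{Let a full-rank state $\rho(t)$ and a Hermitian operator $\delta(t)$ solve the same finite-dimensional Lindblad equation. For $s\in[0,1]$, let $\omega(t)$ solve \eqref{eq:syl}. Then $F_s=\trace(\delta\omega)=\trace(\delta\omega^\dagger)$ satisfies}
\begin{equation}\label{eq:main}
\frac{dF_s}{dt}=-\sum_{k=1}^r\Big(s\big|[\omega,L_k]\big|_\rho^2+\big|[\omega^\dagger,L_k]\big|_\rho^2\Big).
\end{equation}
\emph{In particular, $\Vert\delta(t)\Vert_{\rho(t),m}$ is nonincreasing for every Petz metric.}

\underline{Proof:} Fix $t$ and $s$. For small $h$ we have $\Phi_h(\rho)>0$, so Lemma III.2 applies to the Kraus operators \eqref{eq:step}. By \eqref{eq:euler} and smoothness in $(\rho,\delta)$,
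$$F'=F+h\,\frac{dF_s}{dt}+O(h^2),\qquad \eta=\omega+O(h).$$
Since $M_0=\bid+O(h)$ and $M_k=\sqrt h\,L_k$ for $k\geq1$,
\begin{align*}
|\eta M_0-M_0\omega|_\rho^2&=O(h^2),\\
|\eta M_k-M_k\omega|_\rho^2&=h\,\big|[\omega,L_k]\big|_\rho^2+O(h^2),
\end{align*}
and likewise with $\eta^\dagger,\omega^\dagger$ in place of $\eta,\omega$. Dividing \eqref{eq:pyth} by $h$ and letting $h\to0$ gives \eqref{eq:main}. Each $F_s$ is thus nonincreasing in time, and so is the integral \eqref{eq:metric}.\hfill$\square$\vspace{2mm}

The proof in \cite{RS} needs three computations: the elimination of $d\omega/dt$, the cancellation of the Hamiltonian terms, and the regrouping of the dissipative terms. The last two can be organized through Lindblad's dissipation function \cite{Lindblad}, which is itself evaluated by expanding the generator and cancelling terms. Above, all three are replaced by the expansion \eqref{eq:square} and the standard step \eqref{eq:step}. On the right side of \eqref{eq:pyth}, only the sizes of $\eta-\omega$ and $M_0-\bid$ matter.\vspace{2mm}

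\noindent\textbf{Corollary IV.2:} \emph{In Theorem IV.1 with $s=1$, the operator $\omega$ is Hermitian and}
$$\frac{d}{dt}\trace(\delta\omega)=-2\sum_k\big|[\omega,L_k]\big|_\rho^2 .$$

\underline{Proof:} For $s=1$, the adjoint $\omega^\dagger$ also solves \eqref{eq:syl}, so it equals $\omega$. Now use \eqref{eq:main}.\hfill$\square$\vspace{2mm}

\noindent\textbf{Corollary IV.3:} \emph{Suppose that $\mathcal L(\rho_\infty)=0$ for a state $\rho_\infty>0$. For a state $\rho$ of any rank, define $G$ and $\VB$ by}
\begin{gather*}
\rho_\infty G+G\rho_\infty=\rho-\rho_\infty,\\
\VB(\rho)=\trace(\rho_\infty G^2).
\end{gather*}
\emph{Then $\VB$ is a positive definite quadratic form in $\rho-\rho_\infty$, and along every solution}
\begin{equation}\label{eq:lyap}
\frac{d}{dt}\VB=-\sum_k\big|[G,L_k]\big|_{\rho_\infty}^2\leq0 .
\end{equation}

\underline{Proof:} The Hermitian operator $G$ depends linearly and injectively on $\delta=\rho-\rho_\infty$, and $\VB=|G|_{\rho_\infty}^2=\frac12\trace(\delta G)$. Apply Corollary IV.2 to the constant solution $\rho_\infty$ and to $\delta(t)$.\hfill$\square$

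\section{Application: an oscillator with photon loss}\label{sec:5}

\subsection{Model}

The truncated oscillator has orthonormal basis $\q0,\dots,\q{\bar n}$, with $\bar n\geq1$. Its annihilation operator is defined by $\ba\q0=0$ and $\ba\q n=\sqrt n\,\q{n-1}$ for $n\geq1$. It is nilpotent, and its kernel is spanned by $\q0$. After a unitary change of frame, the truncated cat-state reservoir of \cite[Proposition V.4]{RS} has
\begin{gather*}
H=i\beta(\ba^\dagger-\ba),\\
L_1=\sqrt\kappa\,\ba,\qquad L_2=\sqrt{\kappa_c}\,e^{i\pi\ba^\dagger\ba}\,\ba ,
\end{gather*}
with $\beta$ real and $\kappa,\kappa_c>0$. Only $L_1$ matters for what follows.

\subsection{Convergence}

The next statement contains Proposition V.4 and Theorem V.5 of \cite{RS}. Its proof uses the fact that every nonzero $\ba$-invariant subspace contains the vacuum. Schirmer and Wang \cite[Section IV]{SW} used the same fact to prove global convergence, without a rank assumption. Here it gives strictness of the Lyapunov function.\vspace{2mm}

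\noindent\textbf{Theorem V.1:} \emph{Consider a Lindblad equation on the truncated oscillator, with $L_1=c\,\ba$ for some $c\neq0$, and with arbitrary $H$ and other $L_k$. If it has a full-rank equilibrium $\rho_\infty$, then there is $\gamma>0$ such that}
$$\frac{d}{dt}\VB\leq-\gamma\,\VB$$
\emph{along every solution. Thus $\VB$ is a strict Lyapunov function, and every state converges exponentially to $\rho_\infty$.}

\underline{Proof:} For traceless Hermitian $\delta$, let $G$ solve $\rho_\infty G+G\rho_\infty=\delta$, and put $Q(\delta)=|[G,L_1]|^2_{\rho_\infty}$. If $Q(\delta)=0$, then $\ba$ commutes with $G$ and preserves each of its eigenspaces. Each eigenspace then contains $\q0$, because for $v\neq0$ the last nonzero vector among $v,\ba v,\ba^2v,\dots$ lies in $\ker\ba$. The Hermitian operator $G$ therefore has a single eigenvalue $\lambda$. Hence $\delta=2\lambda\rho_\infty$, and $\trace\delta=0$ forces $\delta=0$.

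So $Q$ is a positive definite quadratic form on a finite-dimensional space, and $Q(\rho-\rho_\infty)\geq\gamma\VB(\rho)$ for some $\gamma>0$. Equation \eqref{eq:lyap} gives the stated inequality, and hence $\VB(\rho(t))\leq e^{-\gamma t}\VB(\rho(0))$.\hfill$\square$

\section{Conclusion}\label{sec:conc}

The contraction formula of Rouchon and Sarlette is the first-order term of a Pythagorean identity for Kraus maps. This accounts for its sign, for the commutators, and for the absence of the Hamiltonian. The proof of Theorem IV.1 uses full rank only to solve the Sylvester equation smoothly. For unbounded decoherence operators, both that step and the short-time expansion would need estimates which we have not addressed.

\end{document}
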